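# Sign Weights for Crowd Counting: A Short Proof of the DM-Count Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

DM-Count trains a crowd counting network with a counting loss, an Optimal Transport (OT) loss and a Total Variation (TV) loss. Its main theorem bounds the excess risk for each of these and for their combination. We give a short, self-contained proof of all four bounds. A one-line identity controls the change in a normalized density map by signed sums of pixel values, and such sums pass through the usual proof of scalar Rademacher contraction at no cost. The only theorem we import is McDiarmid's inequality. We recover the original bounds for every image size, with the OT coefficient divided by four and a smaller confidence term.

## 1 Introduction

Estimating the number of people in a photograph is a basic task in public safety and event reporting. A common approach predicts a nonnegative density map with $n$ pixels and reports its sum. DM-Count, due to Wang, Liu, Samaras and Hoai [1], compares this map with the dot annotations in two ways: by total mass, and by the OT and TV costs between the normalized maps. The main theoretical result of that paper, its Theorem 2, bounds the excess risk in terms of the Rademacher complexity of the class that predicts a single pixel.

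The difficulty is that normalization and transport couple all the pixels. One might compute an $L_1$ Lipschitz constant of the loss and then add up the complexities of the pixels, but that rule is false in general (Sec. 4.2). A valid general tool is Maurer's vector contraction inequality [2]. It gives each pixel an independent random sign and relies on Khintchine's inequality to compare the signed sum with the Euclidean norm.

For the DM-Count losses, neither a norm comparison nor independence across pixels is needed. It suffices to give one pixel a sign and all the others a common sign. Our contributions are the following.

- We bound the increments of all four losses by such signed sums, using a single identity.
- We deduce the four generalization bounds in one calculation, without OT duality, Khintchine's inequality or any lemma of [1]. The whole proof is Sec. 3 together with the Supplementary Material below.
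- We improve the constants slightly, and we obtain the bounds of [1] for Gaussian smoothed annotations in a few more lines.

## 2 Previous Work

### 2.1 Bounds for Transport and Counting Losses

Frogner et al. [3] proved a Rademacher bound for a Wasserstein loss on softmax outputs. Wang et al. [1] treat density maps normalized by their sum. The arXiv source of [1] records two auxiliary lemmas: in the $L_1$ norm, the OT cost is $C_\infty$-Lipschitz in its two arguments, and normalization is $2n$-Lipschitz. Our description of their approach rests on these statements; we have not examined the proofs in their conference supplement. Ma et al. [4] later followed the argument of [1] for a zero-inflated Poisson loss. We know of no other proof of the DM-Count bounds.

### 2.2 Contraction Inequalities

Meir and Zhang [5] proved scalar contraction by replacing one term of the Rademacher sum at a time. Maurer [2] extended their method to vectors with independent symmetric coordinates, and Zatarain-Vera [6] adapted it to stable variables. The replacement step in our Lemma 1 is Maurer's. What we add is the choice of *dependent* signs dictated by identity (2), which removes the need for a Khintchine inequality. Lemma 2 is the standard symmetrization bound [7; 8, Ch. 26], and the comparison of OT with TV in Sec. 3 is also standard. We prove both for completeness.

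## 3 Sign Weights of the DM-Count Losses

In this section, $z$ is an annotation and $x,y$ are predictions. All three lie in $\mathbb R^n_+$ and have $L_1$ norm at least 1. Write $\bar x=x/\|x\|_1$ and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. Let $\mathbf 1$ be the all-ones vector, and put
$$v=x-y,\qquad V=\langle\mathbf 1,v\rangle=\|x\|_1-\|y\|_1 .$$

We say that a loss $\ell$ **admits sign weight $w$** if there are finitely many vectors $s_i\in\{-1,1\}^n$ and numbers $w_i\ge0$ with sum $w$ such that, for all annotations and predictions under consideration,
$$\ell(z,x)-\ell(z,y)\le\sum_i w_i\,|\langle s_i,x-y\rangle|. \tag{1}$$

**The Counting Loss.** For $\ell_C(z,x)=\big|\|z\|_1-\|x\|_1\big|$, the left side of (1) is at most $|V|=|\langle\mathbf 1,v\rangle|$. So $\ell_C$ admits sign weight $1$.

**The Total Variation Loss.** Let $\ell_{TV}(z,x)=\|\bar z-\bar x\|_{TV}$. By the triangle inequality, the left side of (1) is at most $\|\bar x-\bar y\|_{TV}$. For each pixel $j$,
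$$\|x\|_1(\bar x_j-\bar y_j)=v_j-\bar y_jV=\tfrac12(2v_j-V)+(\tfrac12-\bar y_j)V. \tag{2}$$
Here $2v_j-V=\langle s_j,v\rangle$, where $s_j$ is $+1$ at pixel $j$ and $-1$ elsewhere. Since $\|x\|_1\ge1$ and $|\frac12-\bar y_j|\le\frac12$, summing over $j$ gives
$$\|\bar x-\bar y\|_{TV}\le\frac14\sum_{j=1}^n\Big(|\langle s_j,v\rangle|+|\langle\mathbf 1,v\rangle|\Big). \tag{3}$$
There are $2n$ terms of weight $1/4$, so $\ell_{TV}$ admits sign weight $n/2$.

**The Optimal Transport Loss.** Let $C$ be a nonnegative $n\times n$ cost matrix with largest entry $C_\infty$. The loss $\ell_{OT}(z,x)$ is the minimum of $\langle C,\gamma\rangle$ over nonnegative matrices $\gamma$ with row sums $\bar z$ and column sums $\bar x$.

Take an optimal $\gamma$ for $(z,y)$. Scale down each column $j$ with $\bar y_j>\bar x_j$ until it sums to $\bar x_j$. This does not raise the cost, and it frees mass $\sum_j(\bar y_j-\bar x_j)_+=\|\bar x-\bar y\|_{TV}$. Use the freed mass to fill the columns that fall short of $\bar x$, at cost at most $C_\infty$ per unit. The result is a feasible plan for $(z,x)$, so
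$$\ell_{OT}(z,x)-\ell_{OT}(z,y)\le C_\infty\|\bar x-\bar y\|_{TV}.$$
By (3), $\ell_{OT}$ admits sign weight $C_\infty n/2$.

**The Overall Objective.** The DM-Count loss is
$$\ell=\ell_C+\lambda_1\ell_{OT}+\lambda_2\|z\|_1\ell_{TV},\qquad\lambda_1,\lambda_2\ge0.$$
If $\|z\|_1\le N$ for all annotations, adding the three estimates shows that $\ell$ admits sign weight $1+(\lambda_1C_\infty+\lambda_2N)n/2$.

## 4 Generalization Bounds

We use the setting of [1]. Let $\mathcal D$ be a distribution of pairs $(I,z)$ of images and annotations, and let $S=\{(I_k,z_k)\}_{k=1}^K$ be an i.i.d. sample. Let $\mathcal H$ be a class of nonnegative functions on images, and let $\mathcal F=\mathcal H^n$. With independent fair signs $\sigma_k$, set
$$R_S(\mathcal H)=\frac1K\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_k\sigma_kh(I_k),\qquad R_S(\ell\circ\mathcal F)=\frac1K\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_k\sigma_k\,\ell(z_k,f(I_k)).$$
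Both are nonnegative by Jensen's inequality.

For a distribution or sample $D$, let $\mathcal R(D,f,\ell)$ be the mean loss of $f$ on $D$, and let $f^D_\ell$ minimize it over $\mathcal F$. As usual, minimizers are assumed to exist and suprema to be measurable. Define
$$\mathcal E(\ell)=\mathcal R(\mathcal D,f^S_\ell,\ell)-\mathcal R(\mathcal D,f^{\mathcal D}_\ell,\ell),\qquad \varepsilon=2\sqrt{2\log(4/\delta)/K}\quad(0<\delta<1).$$
The proofs of the two theorems are in the Supplementary Material.

### 4.1 Bounds for Gaussian Smoothed Annotations

Let $t$ be the smoothed version of $z$. Let $\tilde{\mathcal D}$ and $\tilde S$ be obtained from $\mathcal D$ and $S$ by replacing $z$ with $t$. Put $\ell_1(t,x)=\|t-x\|_1$, $\rho=\mathbb E\|z-t\|_1$ and $\tilde f=f^{\tilde S}_{\ell_1}$.

**Theorem 1.** *Suppose that $\ell_1(t,f(I))\le B$ for all $f\in\mathcal F$ and all $(I,t)$. With probability at least $1-\delta$,*

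a) $\mathcal R(\mathcal D,\tilde f,\ell_1)\le\mathcal R(\tilde{\mathcal D},f^{\tilde{\mathcal D}}_{\ell_1},\ell_1)+2nR_S(\mathcal H)+B\varepsilon+\rho$,

b) $\mathcal R(\mathcal D,\tilde f,\ell_1)\ge\big|\rho-\mathcal R(\tilde{\mathcal D},\tilde f,\ell_1)\big|$.

This implies Theorem 1 of [1], whose confidence term has $5\sqrt{2\log(8/\delta)/K}$ in place of the smaller $\varepsilon$.

### 4.2 The Failure of $L_1$ Contraction

The argument would be shorter if every loss that is $L$-Lipschitz in the $L_1$ norm satisfied $R_S(\ell\circ\mathcal F)\le nL\,R_S(\mathcal H)$. The following example, which the proofs do not use, shows that this is false.

Take $n=3$ and $K=2$, and let $\mathcal H$ consist of the constants $0$ and $1$. Then $R_S(\mathcal H)=1/4$, and $\mathcal F$ is the cube $\{0,1\}^3$. Define $(\phi_1,\phi_2)$ to be $(0,0)$ on the four vertices of odd parity, and let it take the four values $(\pm1,\pm1)$ on the four vertices of even parity. Each $\phi_k$ changes by exactly 1 along every edge, so the losses $\ell(z_k,\cdot)=1+\phi_k$ are 1-Lipschitz. Every sign pattern $(\sigma_1,\sigma_2)$ is matched by some vertex, and hence
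$$R_S(\ell\circ\mathcal F)=1>\tfrac34=nR_S(\mathcal H).$$
Lemma 1 below shows that the rule becomes true when $L$ is replaced by a sign weight.

### 4.3 Bounds for the DM-Count Losses

**Theorem 2.** *Suppose that $\|z\|_1\ge1$, $\|f(I)\|_1\ge1$ and $\ell_C(z,f(I))\le B$ for all $f\in\mathcal F$ and all $(I,z)$. Let $N=\sup\|z\|_1$, and let $\ell$ be the overall loss. With probability at least $1-\delta$, the following hold simultaneously:*

a) $\mathcal E(\ell_C)\le2nR_S(\mathcal H)+B\varepsilon$,

b) $\mathcal E(\ell_{OT})\le C_\infty n^2R_S(\mathcal H)+C_\infty\varepsilon$,

c) $\mathcal E(\ell_{TV})\le n^2R_S(\mathcal H)+\varepsilon$,

d) $\mathcal E(\ell)\le(2n+\lambda_1C_\infty n^2+\lambda_2Nn^2)R_S(\mathcal H)+(B+\lambda_1C_\infty+\lambda_2N)\varepsilon$.

This implies Theorem 2 of [1] in full. That statement has $4C_\infty n^2$ in place of $C_\infty n^2$, and $5\sqrt{2\log(8/\delta)/K}$ in place of $\varepsilon$. Its parts c) and d) are printed with a factor $K$ rather than $1/K$ under the root; we prove the intended, stronger form. The proof also covers the constant dummy coordinate suggested in [1], counted among the $n$ coordinates, since a fixed function has Rademacher complexity zero.

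The order $n^2$ is not optimal. Identity (2) also gives $\|\bar x-\bar y\|_{TV}\le\|v\|_1\le\sqrt n\,\|v\|_2$, so Maurer's inequality yields the coefficient $2\sqrt2\,n^{3/2}$ in c). This is better for $n>8$. However, it rests on the sharp Khintchine inequality, and it exceeds the coefficient claimed in [1] for $n<8$. The signs in (3) give that coefficient for every $n$ by elementary means.

## 5 Conclusion

The DM-Count bounds follow from comparing each pixel with the sum of the others. This comparison gives every loss a sign weight $w$, and the coefficient of $R_S(\mathcal H)$ in the corresponding bound is $2wn$.

## Broader Impact

This work concerns the proof of an existing guarantee. It introduces no new counting system and uses no data.

## Supplementary Material: Proofs of Theorems 1 and 2

Write $\phi_k(f)=\ell(z_k,f(I_k))$. In both theorems the bound $B$ makes each set $\{f(I_k):f\in\mathcal F\}$ bounded, so the suprema below are finite.

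**Lemma 1.** *If $\ell$ admits sign weight $w$, then $R_S(\ell\circ\mathcal F)\le wn\,R_S(\mathcal H)$.*

*Proof.* If $w=0$, the loss does not depend on $f$ and the left side is zero. Otherwise, draw $\xi_1,\dots,\xi_K$ independently of each other and of $\sigma$: choose $s_i$ with probability $w_i/w$ and multiply it by a fair sign. Put $\psi_k(f)=w\langle\xi_k,f(I_k)\rangle$. Then (1) says that $\phi_k(f)-\phi_k(g)\le\mathbb E|\psi_k(f)-\psi_k(g)|$. Hence, for any bounded $u:\mathcal F\to\mathbb R$,
$$
\begin{aligned}
2\,\mathbb E_{\sigma_k}\sup_f\,[u(f)+\sigma_k\phi_k(f)]
&=\sup_{f,g}\,[u(f)+u(g)+\phi_k(f)-\phi_k(g)]\\
&\le\mathbb E_{\xi_k}\sup_{f,g}\,[u(f)+u(g)+|\psi_k(f)-\psi_k(g)|]\\
&=2\,\mathbb E_{\xi_k}\sup_f\,[u(f)+\psi_k(f)].
\end{aligned}
$$
In the last step, the absolute value can be dropped because $f$ and $g$ may be exchanged. The supremum then splits into two, which have equal means because $-\xi_k$ has the law of $\xi_k$.

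Apply this for $k=1,\dots,K$ in turn, with $u=\sum_{i<k}\psi_i+\sum_{i>k}\sigma_i\phi_i$ and the variables in $u$ held fixed. We obtain
$$K R_S(\ell\circ\mathcal F)\le\mathbb E\sup_f\sum_k\psi_k(f)\le w\sum_{j=1}^n\mathbb E\sup_{h\in\mathcal H}\sum_k\xi_{kj}\,h(I_k)=wnK R_S(\mathcal H),$$
since for each fixed pixel $j$ the variables $\xi_{1j},\dots,\xi_{Kj}$ are independent fair signs. ∎

**Lemma 2 (standard).** *If $0\le\ell(z,f(I))\le M$ for all $f$ and $(I,z)$, then with probability at least $1-\delta/4$,*
$$\mathcal E(\ell)\le2R_S(\ell\circ\mathcal F)+M\varepsilon .$$

*Proof.* Omit $\ell$ from the notation for risks and minimizers, and set
$$\Phi(S)=\sup_f\,[\mathcal R(\mathcal D,f)-\mathcal R(S,f)]+[\mathcal R(S,f^{\mathcal D})-\mathcal R(\mathcal D,f^{\mathcal D})]-2R_S(\ell\circ\mathcal F).$$
Since $\mathcal R(S,f^S)\le\mathcal R(S,f^{\mathcal D})$, we have $\mathcal E(\ell)\le\Phi(S)+2R_S(\ell\circ\mathcal F)$.

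The middle term of $\Phi$ has mean zero. If $\phi'_k$ denotes the loss on an independent copy of $S$, the first term has mean at most
$$\frac1K\mathbb E\sup_f\sum_k(\phi'_k-\phi_k)(f)=\frac1K\mathbb E\sup_f\sum_k\sigma_k(\phi'_k-\phi_k)(f)\le2\,\mathbb ER_S(\ell\circ\mathcal F).$$
Thus $\mathbb E\Phi\le0$.

McDiarmid's inequality [9] states that a function of $K$ independent variables, which changes by at most $c$ when any one of them changes, exceeds its mean by more than $c\sqrt{K\log(1/\eta)/2}$ with probability at most $\eta$. Changing one sample point moves the three terms of $\Phi$ by at most $M/K$, $M/K$ and $2M/K$. Taking $c=4M/K$ and $\eta=\delta/4$ gives $\Phi\le M\varepsilon$ with probability at least $1-\delta/4$. ∎

**Proof of Theorem 1.** The loss $\ell_1$ is a sum of $n$ one-pixel losses $|t_j-h(I)|$, each of which admits sign weight 1 in dimension one. Lemma 1 and subadditivity of the supremum give $R_{\tilde S}(\ell_1\circ\mathcal F)\le nR_S(\mathcal H)$. Lemma 2, applied to $\tilde{\mathcal D}$, then gives
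$$\mathcal R(\tilde{\mathcal D},\tilde f,\ell_1)\le\mathcal R(\tilde{\mathcal D},f^{\tilde{\mathcal D}}_{\ell_1},\ell_1)+2nR_S(\mathcal H)+B\varepsilon .$$
Both parts now follow from the triangle inequality, which for every $f$ gives
$$|\rho-\mathcal R(\tilde{\mathcal D},f,\ell_1)|\le\mathcal R(\mathcal D,f,\ell_1)\le\rho+\mathcal R(\tilde{\mathcal D},f,\ell_1).\qquad∎$$

**Proof of Theorem 2.** By Lemmas 1 and 2, a loss with values in $[0,M]$ that admits sign weight $w$ has excess risk at most $2wnR_S(\mathcal H)+M\varepsilon$, with probability at least $1-\delta/4$. The weights from Sec. 3 and the ranges of the losses are as follows.

| Loss | $w$ | $M$ |
|---|---|---|
| $\ell_C$ | $1$ | $B$ |
| $\ell_{OT}$ | $C_\infty n/2$ | $C_\infty$ |
| $\ell_{TV}$ | $n/2$ | $1$ |
| $\ell$ | $1+(\lambda_1C_\infty+\lambda_2N)n/2$ | $B+\lambda_1C_\infty+\lambda_2N$ |

The four rows give a) to d), and a union bound makes them simultaneous. ∎
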